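\documentclass{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sMoE}{\mathrm{sMoE}}

\title{Centering the Tokens:\\A Short Proof of Representation Failure in Soft Mixture of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expert in a Soft Mixture of Experts (MoE) layer receives only a softmax-weighted average of the input tokens. Chung, Malik, Schneider, Li and Singh proved that a layer with one Lipschitz expert, followed by a Lipschitz readout, cannot approximate the norm of its input. Their proof combines Lipschitz estimates, a case analysis on the router, and a limit in which the softmax saturates. We replace all three by one observation: subtracting the weighted average from every token leaves the weights unchanged, so the layer cannot distinguish the centered input from zero. The resulting proof takes a few lines, and it applies to arbitrary experts and readouts. The same observation rules out any number of experts up to the token dimension, and for arbitrary readouts this threshold is exact.
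\end{abstract}

\section{Introduction}
\label{sec:intro}
Mixture of Experts (MoE) layers let a network gain parameters without a proportional increase in computation. In the Sparse MoE~\citep{shazeer2017}, a router sends each token to a few experts. The Soft MoE~\citep{puigcerver2024} avoids this discrete choice by giving each expert a weighted average of all the tokens.

Averaging has a price. \citet{chung2024} showed that a Soft MoE with one expert cannot approximate the norm of its input, even to $5\%$ relative error on large inputs, if the expert and the subsequent readout are Lipschitz. Hence one very large expert does not guarantee good representation power.

In general, their proof finds two inputs that look \emph{almost} the same to the expert, and most of its work goes into controlling the difference. We find two inputs that look \emph{exactly} the same, by a formula that works for every router. Our contributions are these:
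\begin{itemize}
\item We prove the theorem of \citet{chung2024} with no cases, limits or Lipschitz estimates. The proof uses only that softmax weights sum to one and are unchanged by a common shift of the logits. It shows that the Lipschitz condition can be dropped.
\item As a byproduct, we determine how many experts are needed when the readout is unrestricted: one more than the token dimension.
\end{itemize}

\section{Problem Formulation}
\label{sec:formulation}
\subsection{Preliminaries}
We use the notation of \citet{chung2024}, with one slot per expert. An input is a matrix $X \in \R^{m \times d}$ whose rows are the tokens. Elements of $\R^d$ are row vectors, and $\one \in \R^{m \times 1}$ is the column of ones. A layer consists of experts $f_1, \dots, f_n : \R^d \to \R^d$ and a router $\Phi \in \R^{d \times n}$. Applying the softmax to the columns and to the rows of the logit matrix $X\Phi$ gives, respectively,
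\begin{equation}
\label{eq:weights}
D(X)_{ij} = \frac{\exp((X\Phi)_{ij})}{\sum_{k=1}^m \exp((X\Phi)_{kj})}
\qquad \text{and} \qquad
C(X)_{ij} = \frac{\exp((X\Phi)_{ij})}{\sum_{k=1}^n \exp((X\Phi)_{ik})}.
\end{equation}

\begin{definition}[\citealp{puigcerver2024}]
\label{def:smoe}
The output of the layer is $\sMoE^{\Phi}_{f_1,\dots,f_n}(X) = C(X)\widetilde{Y}(X) \in \R^{m \times d}$, where row $j$ of $\widetilde{Y}(X) \in \R^{n \times d}$ is $f_j$ applied to row $j$ of $D(X)^T X$.
\end{definition}

\noindent With a single expert $f$ we have $C(X) = \one$, so
\begin{equation}
\label{eq:single}
\sMoE^{\Phi}_{f}(X) = \one\, f\!\left(D(X)^T X\right).
\end{equation}
A \emph{readout} $g : \R^{m \times d} \to \R$ turns the output of the layer into a prediction. The target is $t(X) = \|X\|_2$. This may be read as either the Frobenius or the spectral norm, since we use only that $t(0) = 0$ and that $t(X)$ is at least the Euclidean norm of each row of $X$.

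\subsection{Our Investigation}
\label{sec:investigation}
Theorem~1 of \citet{chung2024} states the following. Let $m \geq 2$, $d \geq 1$ and $n = 1$. If $\Phi$, $f$ and $g$ satisfy
\begin{equation}
\label{eq:tolerance}
\left| t(X) - g\!\left(\sMoE^{\Phi}_{f}(X)\right) \right| \leq \max\{1,\, t(X)/20\}
\end{equation}
for every $X \in \R^{m \times d}$, then $f$ and $g$ are not both Lipschitz.

This statement leaves room for a sufficiently irregular expert or readout to succeed. If the average $D(X)^T X$ has already lost the norm, however, then the proof should not need to examine $f$ or $g$ at all.
\begin{center}
\emph{Q1: Does the failure of a single expert follow from the averaging step alone?}
\end{center}
An argument that concerns only the router might also survive the addition of more experts.
\begin{center}
\emph{Q2: For how many experts does the same obstruction persist?}
\end{center}
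Section~\ref{sec:single} treats Q1, and Section~\ref{sec:multiple} treats Q2.

\section{Failure of an Arbitrary Single Expert}
\label{sec:single}
The answer to Q1 is yes.

\begin{theorem}
\label{thm:single}
Let $m \geq 2$, $d \geq 1$ and $n = 1$. For every $\Phi \in \R^{d \times 1}$ and all functions $f : \R^d \to \R^d$ and $g : \R^{m \times d} \to \R$, inequality~\eqref{eq:tolerance} fails at some input.
\end{theorem}

\noindent In particular it fails for Lipschitz $f$ and $g$, which is the theorem of \citet{chung2024}. The complete proof is in Appendix~\ref{app:single}, and it relies on none of the following remarks.

\medskip
\noindent\textbf{Centering.} Subtracting the ordinary mean from a list of vectors makes their mean zero and preserves their distances. The same is true of the softmax average. Its weights do depend on the tokens, but only through their differences. So if we start with two distant tokens and center the input, the result has large norm, while the expert receives exactly zero.

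\medskip
\noindent\textbf{Comparison With the Original Proof.} \citet{chung2024} first bound the difference between the predictions at inputs $A$ and $B$ by $L_g L_f \sqrt{m}\,\|D(A)^T A - D(B)^T B\|_2$, where $L_f, L_g$ are the Lipschitz constants. They then distinguish whether the first entry of $\Phi$ is positive, negative or zero. In the first two cases, which are symmetric, they send a pair of inputs to infinity and use the exponential saturation of the softmax to show that the bound tends to zero. The third case needs a different pair. Centering gives one pair for every $\Phi$, and the two averages are equal, so no error remains to be estimated or passed through $f$ and $g$.

\medskip
\noindent\textbf{Size of the Tolerance.} Theorem~\ref{thm:single} remains true with tolerance $\max\{c, \varepsilon\, t(X)\}$, for any $c \geq 0$ and $0 \leq \varepsilon < 1$. Starting the proof from two tokens at distance $2r$ forces a single prediction $y$ to satisfy both $y \leq c$ and $y \geq \min\{r - c, (1-\varepsilon) r\}$, which is impossible for large $r$. At $\varepsilon = 1$, the readout $g = 0$ meets the tolerance.

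\medskip
\noindent\textbf{Bounded Inputs.} The proof may start from the matrix whose only nonzero entry is $X_{11} = 6$. The centered matrix then has entries in $[-6,6]$. Thus the failure occurs within the cube $[-6,6]^{m \times d}$, whatever $\Phi$, $f$ and $g$ are.

\section{Extension to Multiple Experts}
\label{sec:multiple}
We turn to Q2. When $n \leq d$, there is a line of tokens on which the router gives all experts the same score, and centering can be carried out within that line. When $n > d$, the matrix $C(X)$ can record the entire input.

\begin{theorem}
\label{thm:multiple}
Let $m \geq 2$ and $d, n \geq 1$.
\begin{enumerate}
\item[(a)] If $n \leq d$, then for every router $\Phi$, all experts $f_1, \dots, f_n$ and every readout $g$, some input $X$ satisfies
$$
\left| t(X) - g\!\left(\sMoE^{\Phi}_{f_1,\dots,f_n}(X)\right) \right| > \max\{1,\, t(X)/20\}.
$$
\item[(b)] If $n > d$, then there are a router $\Phi$, constant experts $f_1, \dots, f_n$ and a readout $g$ with $g \circ \sMoE^{\Phi}_{f_1,\dots,f_n} = t$.
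\end{enumerate}
\end{theorem}

\noindent Appendix~\ref{app:multiple} contains the proof. Part (a) concerns the worst input. It is therefore compatible with the experiment in Appendix~B of \citet{chung2024}, where additional experts reduce the average loss on Gaussian inputs.

\section{Related Work}
\textbf{Soft MoE.} The architecture is due to \citet{puigcerver2024}. The work closest to ours is that of \citet{chung2024}, to whom the problem, the target, the tolerance and the original theorem are due. Their proof already uses two inputs with equal averages in the special case where the first entry of $\Phi$ is zero, so that the weights on those inputs are uniform. We obtain such a pair for every router. Our comparison is with the arXiv version of their paper, and we know of no other proof of the theorem.

\medskip
\noindent\textbf{Pooling \& Collisions.} Exhibiting two inputs with the same pooled representation is a standard way to prove that an architecture cannot approximate a function. It is the strategy of \citet{wagstaff2022} for sum pooling, and of \citet{syed2026} for Janossy pooling, where the inputs come from the Borsuk--Ulam theorem. Those works handle general continuous encoders. Our pooling map has a symmetry that lets us write down the two inputs explicitly, with norms as far apart as we like.

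\medskip
\noindent\textbf{Shift Invariance of the Softmax.} The invariance we use is a textbook fact, familiar from the numerically stable evaluation of the softmax~\citep[Section~4.1]{goodfellow2016}. In attention it allows the keys to be recentered; see, for example, \citet{serret2026}. The map $X \mapsto D(X)^T X$ is a form of attention pooling~\citep{lee2019} in which the tokens serve as both keys and values. Our contribution is the application of this invariance to the representation question.

\section{Discussion}
\textbf{Limitations.} Like the original theorem, our results concern a layer without residual connections or input normalization. The readout in Theorem~\ref{thm:multiple}(b) is not Lipschitz, because it is unbounded on a bounded set. That part marks the limit of our argument, and does not show that a Lipschitz network with $n > d$ experts meets the tolerance on all inputs.

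\medskip
\noindent\textbf{Conclusion.} A Soft MoE with one expert gives the same output on every centered input, and centered inputs can have zero or arbitrarily large norm. This alone accounts for its failure to represent the norm.

\appendix
\section{Proof of Theorem~\ref{thm:single}}
\label{app:single}
Take any $X$ whose first two rows are at distance $6$, and center it:
$$
v = D(X)^T X, \qquad Z = X - \one v.
$$
Every logit changes by the same scalar $-v\Phi$, so $D(Z) = D(X)$ by~\eqref{eq:weights}. Since these weights sum to one,
$$
D(Z)^T Z = D(X)^T X - \left(D(X)^T \one\right) v = v - v = 0.
$$
By~\eqref{eq:single}, the inputs $Z$ and $0$ therefore receive the same prediction $y = g(\one f(0))$.

The first two rows of $Z$ are still at distance $6$, so one of them has norm at least $3$, and $t(Z) \geq 3$. At the input $0$, inequality~\eqref{eq:tolerance} requires $y \leq 1$. At $Z$, it requires $y \geq \min\{t(Z) - 1,\ \tfrac{19}{20}\, t(Z)\} \geq 2$. Hence it fails at one of the two. \hfill $\blacksquare$

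\section{Proof of Theorem~\ref{thm:multiple}}
\label{app:multiple}
\textbf{Part (a).} Requiring the $n$ entries of $u\Phi$ to be equal imposes $n - 1 < d$ homogeneous linear equations on $u \in \R^d$, so some unit vector $u$ satisfies them. If every row of an input is a multiple of $u$, then the columns of its logit matrix coincide. For such an input, every entry of $C$ equals $1/n$ and the columns of $D$ coincide.

Let $X$ have first row $6u$ and all other rows zero. Let $w$ be the common column of $D(X)$, and put $Z = X - \one w^T X$. The rows of $Z$ are multiples of $u$, so $C(Z) = C(0)$. Passing from $X$ to $Z$ shifts each column of logits by a constant, so $D(Z) = D(X)$. Every expert therefore receives $w^T Z = 0$, and $\widetilde{Y}(Z) = \widetilde{Y}(0)$. By Definition~\ref{def:smoe}, the inputs $Z$ and $0$ receive the same prediction. The last paragraph of Appendix~\ref{app:single} now applies unchanged.

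\medskip
\noindent\textbf{Part (b).} Take $\Phi = [\, I_d \;\; 0 \,] \in \R^{d \times n}$. Let $f_j$ be constantly equal to the $j$th standard basis vector for $j \leq d$, and to zero for $j > d$. The output $S = \sMoE^{\Phi}_{f_1,\dots,f_n}(X)$ has entries
$$
S_{ij} = \frac{\exp(X_{ij})}{N_i}, \qquad \text{where } N_i = n - d + \sum_{k=1}^d \exp(X_{ik}).
$$
Since $1 - \sum_{k=1}^d S_{ik} = (n-d)/N_i > 0$, the input can be recovered as
$$
X_{ij} = \log \frac{(n-d)\, S_{ij}}{1 - \sum_{k=1}^d S_{ik}}.
$$
The layer is thus injective. Setting $g(S) = t(X)$ on its image, and $g = 0$ elsewhere, gives the required readout. \hfill $\blacksquare$

\end{document}
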